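# Gradient Flow on a Single ReLU Neuron Misses the Global Minimum by Θ(d) Support Vectors, However Large the Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Which minimum gradient flow selects is a basic question about ReLU networks. For a single neuron with positive labels, Lee, Sim and Ye (2022) described minima by their support vectors and asked when a small initialization leads to the global minimum in high dimension. We answer this question for Gaussian inputs and a monotone teacher, where the population loss has only one local minimum. For every sample size $n\ge Cd$ and an arbitrarily small initialization, the flow converges to a non-global minimum with probability $1-C\exp(-cd)$. We determine the error up to constants: $\Theta(d)$ support vectors, $\Theta(d/n)$ in the weights and $\Theta(d^2/n^2)$ in the training loss. The cause is an implicit bias. A global minimum keeps the data at a margin of order $d/n$ from its activation boundary, whereas the limit of the flow has no margin at this scale. Nevertheless, the excess test losses of the two points agree up to a factor $1+O(\sqrt{d/n})$.

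## 1 Introduction

ReLU networks are trained by following the gradient of a nonconvex loss, and the theory of implicit bias tries to identify where this process stops. Already for one neuron with the square loss, Vardi and Shamir (2021) showed that no nontrivial regularizer describes the limit exactly. Lee et al. (2022) proposed to describe it by its *support vectors*, the data that remain activated. For nonnegative inputs and positive labels, they argued that a small initialization guides the flow to a good set of support vectors. They stated a global convergence theorem for $d=2$ and asked for conditions that give global convergence in higher dimension.

A natural candidate for such a condition is a large random sample from a benign model. Soltanolkotabi (2017) proved global convergence from $O(d)$ Gaussian samples labelled by a noiseless ReLU neuron. For several smooth models with noise, Mei et al. (2018) showed that gradient descent finds the unique empirical minimum once $n\gtrsim d\log d$. Montanari and Saeed (2026) studied this simplification of the landscape at fixed $n/d$.

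Less is known for a ReLU neuron that cannot fit its labels. Jin et al. (2018) and Frei et al. (2020) gave population guarantees for gradient methods, which do not identify the empirical minimum that is reached. Spurious minima exist on constructed data (Auer et al., 1996), and Wang et al. (2026) showed that they can persist in a nonsmooth problem with a benign population loss. Their existence does not tell us whether the flow ends in one. Lai et al. (2026) analyzed the limit in the opposite regime, where the dimension exceeds the sample size.

We show that a large sample does not give global convergence, and we determine the size of the failure. The mechanism resembles *marginal stability* in glasses, where local dynamics are expected to end in states without a gap (Müller and Wyart, 2015). Huang and Sellke (2025) proved versions of this prediction for spin glasses, covering low-degree algorithms and Langevin dynamics run for a dimension-free time. Our results concern the exact limit $t\to\infty$. They can be summarized as follows.

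- For positive labels, we bound the total number of deactivations and reactivations. The bound is independent of time and dimension (Theorem 4.1).
- We prove that a global minimum has a margin (Lemma 3.1) and that the limit of the flow does not (Theorem 4.4).
- Our main result gives matching upper and lower bounds on the difference between the two points, in training loss, weights and support vectors (Theorem 4.5). The constants are uniform over all $n\ge Cd$ and all small initialization scales.
- We show that this difference affects the test loss only at lower order.

All proofs are in the Appendix.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $[x]_+=\max\{x,0\}$, and $\triangle$ for symmetric difference. For a unit vector $\theta$, let $P_\theta=I-\theta\theta^T$. Throughout,
$$\varepsilon:=d/n .$$
Positive constants $c,C$ may change from line to line. They depend only on the label model in A2 below, and so do the constants implicit in $O(\cdot)$ and $\asymp$.

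**Gradient flows of single-neuron ReLU networks.** The training loss is
$$L(w)=\frac1{2n}\sum_{i=1}^n\big([w^Tx_i]_+-y_i\big)^2,\qquad w\in\mathbb R^d,\quad d\ge2. \tag{1}$$
The data in $S(w)=\{i:w^Tx_i>0\}$ are *activated* at $w$. At a minimum, they are its *support vectors*. The hyperplanes $w^Tx_i=0$ are the *activation boundaries*, and the open cones between them are the *partitions*. For an index set $S$, put
$$H_S=\frac1n\sum_{i\in S}x_ix_i^T,\qquad q_S=\frac1n\sum_{i\in S}y_ix_i,$$
and write $H(w)=H_{S(w)}$ and $q(w)=q_{S(w)}$. A gradient flow is a locally absolutely continuous curve that satisfies
$$\dot w=q(w)-H(w)w,\qquad w(0)=w_0, \tag{2}$$
for almost every $t$. We call $w$ *stationary* if $H(w)w=q(w)$.

**Training data set.** Our probabilistic results use the following model.

- **A1.** The inputs $x_i\sim N(0,I_d)$ are independent.
- **A2.** The labels are $y_i=\varphi(e^Tx_i,\xi_i)$, where $e$ is a unit vector and the $\xi_i$ are i.i.d. and independent of the inputs. Each $\varphi(\cdot,\xi)$ is positive, nondecreasing and $K$-Lipschitz, with $\varphi(0,\xi)\le K$. The mean $m=\mathbb E\varphi(\cdot,\xi)$ is not constant on $(0,\infty)$.

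One example is a ReLU teacher $y=[e^Tx]_++\xi$ with bounded positive noise, however small. Softplus and sigmoid teachers also qualify. We fix $y_0>0$ such that $\mathbb P(\varphi(0,\xi)\ge2y_0)>0$.

The population loss $\bar L=\mathbb EL$ has a unique local minimum $\bar w=\bar\rho e$, where $\bar\rho=2\,\mathbb E\big[y[e^Tx]_+\big]$ (Appendix A). The initialization satisfies the following condition.

- **A3.** The point $w_0$ is independent of the data and has a density. It satisfies $\|w_0\|\le\bar\rho$ and $|e^Tw_0|\le\|w_0\|/2$.

The norm of $w_0$ may be arbitrarily small. An isotropic initialization meets the angle condition except with probability $C\exp(-cd)$.

## 3 Support vectors and margins of minima

Lee et al. (2022) showed that with positive labels no local minimum lies on an activation boundary. For a global minimum this can be made quantitative. The argument moves one data point at a time, as in Hartigan's method for $k$-means (Telgarsky and Vattani, 2010).

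**Lemma 3.1 (Margin of a global minimum).** Consider any data with positive labels, and suppose $H(w)\preceq\Lambda I$ for all $w$. If $w$ is stationary, then for every $w'$ and every index set $S$,
$$L(w')\le L(w)+\tfrac\Lambda2\|w'-w\|^2, \tag{3}$$
$$L(w+p/\Lambda)\le L(w)-p^Tw-\frac{\|p\|^2}{2\Lambda},\qquad p:=q_S-q(w). \tag{4}$$
Every global minimum $\hat w$ is stationary and satisfies
$$|x_i^T\hat w|\ge \frac{y_i\|x_i\|^2}{2n\Lambda}\qquad\text{for all }i.$$

In our model we may take $\Lambda=1$ with high probability, so the margin is about $y_i\varepsilon/2$. A fixed slab of width $\varepsilon$ around a hyperplane through the origin contains order $d$ inputs. A global minimum therefore has an unusually empty neighborhood of its boundary.

The next result locates its competitors. Call a stationary point $w\neq0$ *central* if $e^Tw\ge-\|w\|/2$.

**Proposition 3.2.** Assume A1, A2 and $n\ge Cd$. With probability at least $1-C\exp(-cd)$, the following statements hold.

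1. Every global minimum is central.
2. Every central stationary point is within $C\sqrt\varepsilon$ of $\bar w$.
3. Any two central stationary points $w,w'$ satisfy $\|w-w'\|\le C\varepsilon$ and $|S(w)\triangle S(w')|\le Cd$.

These points are thus much closer to each other than the statistical scale $\sqrt\varepsilon$. To see which of them is selected, we must follow the flow with precision $\varepsilon$.

## 4 Gradient flow dynamics

### 4.1 Number of revisits

Lee et al. (2022) gave an example with $d=3$ in which a deactivated data point is activated again. We bound the number of such events in every dimension. Say that the data are in *general position* if no two inputs are parallel and $x_i^Tq_S\ne0$ for all $i$ and all nonempty $S$.

**Theorem 4.1 (Bounded revisits).** Consider data in general position with positive labels, and suppose $H(w)\preceq\Lambda I$ for all $w$. For almost every $w_0$, the flow (2) exists, is unique and converges. If $N_i$ is the number of times that $x_i$ switches between activated and deactivated, then
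$$\sum_{i=1}^nN_i\,y_i^2\|x_i\|^2\le2n^2\Lambda\,L(w_0).$$

For unit inputs, labels in $[1,2]$ and $\|w_0\|\le 1$, there are $O(n^2)$ switches. The reason is that every switch accelerates the flow, while the loss limits the total acceleration. This mirrors the classical fact that convex gradient flows slow down (Brézis, 1973).

### 4.2 Data that are never activated

A data point that is never activated has no influence on the trajectory. The flow therefore cannot steer around such points. The next lemma makes this precise by an exchangeability argument in the tradition of Efron (1965) and Clarkson and Shor (1989).

**Lemma 4.2.** Assume A1–A3, and let $\mu$ be the law of $(x_i,y_i)$. Let $\mathcal B$ be a set of pairs $(x,y)$ determined measurably by the trajectory. Suppose that $x^Tw(t)<0$ for all $t\ge0$ and all $(x,y)\in\mathcal B$. Then for every $\pi_0>0$ and integer $k\ge1$,
$$\mathbb P\big(\mu(\mathcal B)\ge\pi_0\text{ and at most }k\text{ data lie in }\mathcal B\big)\le\Big(\frac{2k}{n\pi_0}\Big)^k .$$

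To use this lemma, we need many hyperplanes that pass close to the limit and miss the entire trajectory. They would be rare if the flow circled its limit or explored many directions near it. The following proposition excludes both possibilities.

**Proposition 4.3 (Shape of the trajectory).** Assume A1–A3 and $n\ge Cd$. With probability at least $1-C\exp(-cd)$, the flow converges to a central strict local minimum $w_\infty$, and the following holds. Put $\theta_*=w_\infty/\|w_\infty\|$ and $D(t)=w(t)/\|w(t)\|-\theta_*$.

1. There is a vector $u\perp\theta_*$ with $\|u\|\le2$ such that $u^TD(t)\ge\|D(t)\|/12-C\varepsilon$ for all $t$.
2. For every $\delta\in(0,1]$, the set
$$\mathcal T=\Big\{\frac{D(t)}{\|D(t)\|+\varepsilon}:t\ge0\Big\}$$
can be covered by $C\delta^{-21}$ balls of radius $\delta$.

The covering bound is independent of $d$, $n$ and $\|w_0\|$. Together with Lemma 4.2, it gives the implicit bias.

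**Theorem 4.4 (The limit has no margin).** Assume A1–A3 and $n\ge Cd$. For every $\kappa>0$ there are constants $c_\kappa,C_\kappa>0$ with the following property. With probability at least $1-C_\kappa\exp(-c_\kappa d)$, at least $c_\kappa d$ data are never activated and satisfy
$$-\kappa\varepsilon\le x_i^T\theta_*<0,\qquad y_i\ge y_0,\qquad\|x_i\|^2\ge d/2 .$$

### 4.3 Distance from the global minimum

For small $\kappa$, each of these data violates the margin in Lemma 3.1. Activating many of them at once lowers the loss by an amount that matches the upper bound from Proposition 3.2.

**Theorem 4.5 (Main theorem).** Assume A1–A3 and $n\ge Cd$. With probability at least $1-C\exp(-cd)$, the flow converges to a strict local minimum $w_\infty$, and every global minimum $\hat w$ of $L$ satisfies
$$L(w_\infty)-L(\hat w)\asymp\frac{d^2}{n^2},\qquad\|w_\infty-\hat w\|\asymp\frac dn,\qquad|S(w_\infty)\triangle S(\hat w)|\asymp d .$$
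On the same event, the test losses satisfy
$$\bar L(\hat w)-\bar L(\bar w)\asymp\frac dn,\qquad|\bar L(w_\infty)-\bar L(\hat w)|\le C\Big(\frac dn\Big)^{3/2}.$$

When $n=\alpha d$ for a large fixed $\alpha$, the gap in training loss stays bounded away from zero as $d\to\infty$, even after infinite training time. When $n\to\infty$ with $d$ large and fixed, the two support sets still differ in order $d$ data. By a union bound, $\exp(cd)$ random restarts all fail as well.

## 5 An example in the plane

The margin also obstructs global convergence for nonnegative inputs, the setting of Lee et al. (2022).

**Example 5.1.** Let $x_1=(1,0)$, $x_2=(1,1)$, $x_3=(0,1)$ and $y=(10,1,5)$. Start from $w_0=(a,b)\in(0,\frac12)^2$. While all data are activated,
$$w_1+w_2=\tfrac{17}3+\big(a+b-\tfrac{17}3\big)\exp(-t),\qquad w_1-w_2=5+(a-b-5)\exp(-t/3).$$
These formulas give $2\min\{w_1,w_2\}>\frac16(1-\exp(-t))$. Hence all data stay activated, and $w_\infty=(\frac{16}3,\frac13)$ has loss $\frac{98}9$.

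Here $\Lambda=1$ and $x_3^Tw_\infty=\frac13$, which is below the margin $\frac56$ required by Lemma 3.1. Indeed, $(10,-9)$ is a local minimum with only two support vectors and with the smaller loss $\frac{25}6$.

Thus two statements of Lee et al. (2022) need further hypotheses: that a larger support set gives a smaller loss, and that the flow converges globally for $d=2$. Our proofs use neither.

## 6 Conclusion and future work

We determined how far gradient flow on a ReLU neuron ends from the global minimum, for all sample sizes above a constant multiple of the dimension. The flow cannot react to data that it never activates, so it leaves order $d$ of them inside the margin that a global minimum must have. It generalizes equally well to leading order because all central minima are far closer to each other than to the population minimum.

**Limitations.** Theorems 4.4 and 4.5 assume Gaussian inputs. For nonnegative inputs a small initialization typically activates all data, so a different argument would be needed. Positivity of the labels is essential to our proof of Theorem 4.1, because negative labels create boundaries along which the flow can slide. We do not treat finite step sizes or track how the constants depend on the noise level.

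## References

- P. Auer, M. Herbster, M. Warmuth (1996). Exponentially many local minima for single neurons. *NIPS 8*.
- S. Boucheron, G. Lugosi, P. Massart (2013). *Concentration Inequalities*. Oxford.
- H. Brézis (1973). *Opérateurs maximaux monotones*. North-Holland.
- K. Clarkson, P. Shor (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4.
- B. Efron (1965). The convex hull of a random set of points. *Biometrika* 52.
- S. Frei, Y. Cao, Q. Gu (2020). Agnostic learning of a single neuron with gradient descent. *NeurIPS*.
- B. Huang, M. Sellke (2025). Strong low degree hardness for stable local optima in spin glasses. arXiv:2501.06427.
- C. Jin, L. Liu, R. Ge, M. Jordan (2018). On the local minima of the empirical risk. *NeurIPS*.
- K.-W. Lai, G. Wang, M. Tao, V. Muthukumar (2026). How does the ReLU activation affect the implicit bias of gradient descent on high-dimensional neural network regression? arXiv:2603.04895.
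- M. Ledoux (1996). Isoperimetry and Gaussian analysis. *Lecture Notes in Math.* 1648.
- S. Lee, B. Sim, J. C. Ye (2022). Support vectors and gradient dynamics of single-neuron ReLU networks. arXiv:2202.05510.
- S. Mei, Y. Bai, A. Montanari (2018). The landscape of empirical risk for nonconvex losses. *Ann. Statist.* 46.
- A. Montanari, B. Saeed (2026). Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.
- M. Müller, M. Wyart (2015). Marginal stability in structural, spin, and electron glasses. *Annu. Rev. Condens. Matter Phys.* 6.
- Z. Šidák (1967). Rectangular confidence regions for the means of multivariate normal distributions. *JASA* 62.
- M. Soltanolkotabi (2017). Learning ReLUs via gradient descent. *NeurIPS*.
- M. Telgarsky, A. Vattani (2010). Hartigan's method: k-means clustering without Voronoi. *AISTATS*.
- G. Vardi, O. Shamir (2021). Implicit regularization in ReLU networks with the square loss. *COLT*.
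- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge.
- P. Wang, M. Díaz, L. Jiang (2026). Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384.

# Appendix

In Appendices C–E we assume that $\varepsilon$ is below a small constant. We also assume that $d$ exceeds a large constant, since otherwise the probability bounds are vacuous.

## A Preliminaries

### A.1 Standard facts

We use the following results (Boucheron et al., 2013; Vershynin, 2018; Šidák, 1967). Here $g$ is a standard Gaussian vector in $\mathbb R^k$.

- **Nets.** For $\delta\le r$, a subset of a ball of radius $r$ in $\mathbb R^k$ has a $\delta$-net of size at most $(3r/\delta)^k$. A symmetric matrix $A$ satisfies $\|A\|\le2\max|\nu^TA\nu|$, where $\nu$ ranges over a $\frac14$-net of the sphere.
- **Bernstein.** Suppose at most $n$ independent variables satisfy $\mathbb E|Y_i|^j\le j!\,C^jr$ for all $j\ge2$. Then $|\sum_i(Y_i-\mathbb EY_i)|\le C'n(\sqrt{r\tau}+\tau)$ with probability at least $1-2\exp(-n\tau)$.
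- **Norm concentration.** $\mathbb P(|\|g\|-\sqrt k|>t)\le2\exp(-ct^2)$.
- **Berry–Esseen.** A sum of $k$ i.i.d. variables with variance at least $c$ and third absolute moment at most $C$ lies in a given interval of length $\ell$ with probability at most $C'(\ell+1)/\sqrt k$.
- **Šidák.** $\mathbb P(|g^Tp_j|\le b_j\text{ for all }j)\ge\prod_j\mathbb P(|g^Tp_j|\le b_j)$.
- **Shift.** If $\mathcal K=-\mathcal K$, then $\mathbb P(g+p\in\mathcal K)\ge\exp(-\|p\|^2/2)\,\mathbb P(g\in\mathcal K)$. This follows by averaging the Gaussian density at $x-p$ and $-x-p$.

The next lemma is a special case of Talagrand's small-ball estimate (see Ledoux, 1996).

**Lemma A.1.** Let $\mathcal T$ be a subset of the unit ball that can be covered by $C\delta^{-21}$ balls of radius $\delta$ for all $\delta\in(0,1]$. For every $\gamma>0$ we have $\mathbb P(\sup_{p\in\mathcal T}|g^Tp|\le\gamma)\ge c_\gamma>0$, independently of the dimension.

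*Proof.* Approximate each point of $\mathcal T$ by centers of the covers of radius $2^{-j}$, starting from the origin at $j=0$. This writes it as a sum of increments over $j\ge1$. The $j$-th increment has norm at most $3\cdot2^{-j}$ and takes at most $C2^{42j}$ values. It suffices that $|g^Tp|\le\gamma2^{-j/2}/3$ for every increment $p$ of level $j$. By Šidák's inequality, this has probability at least
$$\prod_{j\ge1}\mathbb P\big(|N(0,1)|\le\gamma2^{j/2}/9\big)^{C2^{42j}}>0.\qquad\square$$

### A.2 Decomposition of the loss

Write $L=L(0)+Q-h$, where
$$Q(w)=\frac1{2n}\sum_i[w^Tx_i]_+^2,\qquad h(w)=\frac1n\sum_iy_i[w^Tx_i]_+ .$$
The gradient $\nabla Q(w)=H(w)w$ is continuous and piecewise linear. Since the labels are positive, $h(w)=q(w)^Tw=\max_Sq_S^Tw$.

Assume A1 and A2, and let $\theta$ be a unit vector. By symmetry, $\mathbb EH(\theta)=I/2$. Put $\bar h=\mathbb Eh$. Gaussian integration by parts in the directions orthogonal to $\theta$ gives
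$$\mathbb Eq(\theta)=\bar h(\theta)\theta+v(\theta),\qquad v(\theta)=\lambda(\theta)P_\theta e,\qquad\lambda(\theta)=\mathbb E\big[m'(e^Tx)\mathbf 1_{\{x^T\theta>0\}}\big].$$
The functions $\bar h$ and $\lambda$ are Lipschitz. They depend only on the angle between $\theta$ and $e$, and not on $d$. By A2, $\bar h\ge c$, and $\lambda(\theta)>0$ for $\theta\ne-e$.

Let $\Omega=\{\theta:e^T\theta\ge-\frac12\}$. Since $v$ is the spherical gradient of $\bar h$,
$$\|v(\theta)\|\ge c\|\theta-e\|\ \text{ on }\Omega,\qquad\bar h(e)-\bar h(\theta)\ge c\|\theta-e\|^2\ \text{ for all }\theta. \tag{5}$$
Moreover $\bar L(\rho\theta)=\bar L(0)+\rho^2/4-\rho\bar h(\theta)$, and $\bar h$ is strictly decreasing in the angle. Hence the only local minimum of $\bar L$ is $\bar\rho e$, with $\bar\rho=2\bar h(e)$.

Finally, let $\lambda_0=\lambda(e)$. The identity $P_\theta e=e-\theta+\frac12\|\theta-e\|^2\theta$ gives
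$$v(\theta)-v(\tilde\theta)=-\lambda_0(\theta-\tilde\theta)+O\big(\|\theta-\tilde\theta\|(\|\theta-e\|+\|\tilde\theta-e\|)\big). \tag{6}$$

## B Margins, revisits and never-activated data

**Proof of Lemma 3.1.** The gradient of $Q$ is $\Lambda$-Lipschitz, and $h(w')\ge q(w)^Tw'$. Hence for all $w,w'$,
$$L(w')\le L(w)+(H(w)w-q(w))^T(w'-w)+\tfrac\Lambda2\|w'-w\|^2 .$$
This proves (3) and shows that global minima are stationary. For stationary $w$ we also have
$$Q(w+p/\Lambda)\le Q(w)+\frac{q(w)^Tp}\Lambda+\frac{\|p\|^2}{2\Lambda},\qquad h(w+p/\Lambda)\ge(q(w)+p)^T(w+p/\Lambda).$$
Subtracting gives (4).

At a global minimum, take $S=S(\hat w)\triangle\{i\}$. Then $\|p\|=y_i\|x_i\|/n$ and $-p^T\hat w=y_i|x_i^T\hat w|/n$. The loss cannot decrease, so (4) gives the margin. $\square$

**Proof of Theorem 4.1.** Let $\mathcal E$ be the union of the sets $x_i^\perp\cap x_j^\perp$ for $i\ne j$ and the sets
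$$\{w\in x_i^\perp:x_i^T(q_S-H_Sw)=0\},\qquad S\ne\emptyset .$$
By general position, $\mathcal E$ is a finite union of affine spaces of dimension at most $d-2$.

Let $w_0$ lie in a partition. If $S(w_0)=\emptyset$, the flow is constant. Otherwise, follow the affine vector field until it meets a boundary, and suppose that it does so outside $\mathcal E$. Then exactly one $x_i^Tw$ vanishes, and the incoming velocity $p$ satisfies $x_i^Tp\ne0$. The field on the other side equals
$$p+\operatorname{sign}(x_i^Tp)\,y_ix_i/n .$$
Its normal component has the same sign as that of $p$, so the flow crosses transversally and continues uniquely. The new velocity is nonzero, so the new activated set is nonempty. Moreover,
$$\|\dot w\|^2\text{ jumps up by at least }y_i^2\|x_i\|^2/n^2. \tag{7}$$

Consider the initial points that reach $\mathcal E$ after finitely many such crossings. Run the flow backwards from $\mathcal E$ through a prescribed sequence of partitions. By transversality, the initial point is locally a smooth function of the point of $\mathcal E$ and of the elapsed time. These initial points therefore lie in countably many smooth images of sets of dimension at most $d-1$. We discard this null set.

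Between switches,
$$\tfrac{d}{dt}\|\dot w\|^2=-2\dot w^TH\dot w\ge-2\Lambda\|\dot w\|^2=2\Lambda\tfrac d{dt}L .$$
Thus $2\Lambda L-\|\dot w\|^2$ is nonincreasing, and at each switch it drops by at least the amount in (7). It is also nonnegative, because
$$\|\dot w\|^2=\Big\|\frac1n\sum_{i\in S(w)}(y_i-w^Tx_i)x_i\Big\|^2\le\frac\Lambda n\sum_{i\in S(w)}(y_i-w^Tx_i)^2\le2\Lambda L(w).$$
Summing the drops proves the stated bound. In particular, there are finitely many switches. After the last one the flow is a linear least-squares flow, so it exists for all time and converges. $\square$

**Lemma B.1.** Under A1 and A2, almost surely the data are in general position, and no point $H_S^{-1}q_S$ with $|S|\ge d$ lies on an activation boundary.

*Proof.* Almost surely, any $d$ or fewer inputs are linearly independent. Given all pairs $(e^Tx_j,\xi_j)$, the labels are fixed and $x_i^Tq_S$ is a nonzero polynomial in the vectors $P_ex_j$. This proves general position.

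Let $w_S=H_S^{-1}q_S$, which is nonzero. If $j\notin S$, then $x_j$ is independent of $w_S$, so $x_j^Tw_S\neq0$ almost surely. If $j\in S$ and $|S|=d$, then $x_j^Tw_S=y_j>0$. If $j\in S$ and $|S|>d$, put $S'=S\setminus\{j\}$. Then $x_j^Tw_S=0$ implies
$$x_j^TH_{S'}^{-1}(q_{S'}+y_jx_j/n)=0.$$
Given everything except $P_ex_j$, this is a nontrivial quadratic equation in $P_ex_j$, so it has probability zero. $\square$

**Proof of Lemma 4.2.** Draw $k$ more data independently. Run (2) on all $n+k$ data, with the same $w_0$ and the same factor $1/n$. By Theorem 4.1 and Lemma B.1, both flows are almost surely unique. Let $\mathcal B'$ be the set determined by the new trajectory.

If all new data fall in $\mathcal B$, then the old trajectory solves the new equation, so $\mathcal B'=\mathcal B$. Let $\mathcal A$ be the event in the lemma. It follows that
$$\pi_0^k\,\mathbb P(\mathcal A)\le\mathbb P\big(\text{the last }k\text{ data lie in }\mathcal B'\text{, and at most }2k\text{ data do}\big).$$
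The set $\mathcal B'$ is a symmetric function of the $n+k$ data. By exchangeability, the right side is at most $\binom{2k}k/\binom{n+k}k\le(2k/n)^k$. $\square$

## C The loss near a stationary point

### C.1 Concentration

Let $\zeta_i=1+|\|x_i\|-\sqrt d|$ and $z_i=(x_i,y_i,\zeta_i)\in\mathbb R^{d+2}$. For an index set $T$ and a unit vector $\theta$, define
$$W(T)=\frac1n\Big\|\sum_{i\in T}z_iz_i^T\Big\|,\qquad M(\theta)=\frac1n\sum_{i\in S(\theta)}z_iz_i^T,\qquad\Delta(\theta)=M(\theta)-\mathbb EM(\theta).$$
The function $W$ is monotone and subadditive. Each of $|T|$, $\sum_Ty_i^2$, $\sum_T\zeta_i^2$ and $\|\sum_Tx_ix_i^T\|$ is at most $nW(T)$. Both $H-I/2$ and $q-\mathbb Eq$ are blocks of $\Delta$.

**Lemma C.1.** Fix a unit vector $o$, a radius $r>0$ and a parameter $\tau\ge\varepsilon$. With probability at least $1-C\exp(-n\tau)$, all unit $\theta$ with $\|\theta-o\|\le r$ satisfy
$$W(S(\theta)\triangle S(o))\le C(r+\tau),\qquad\|\Delta(\theta)-\Delta(o)\|\le C(\sqrt{r\tau}+\tau).$$
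The same holds if all sums are restricted to a fixed subset of the data.

*Proof.* **Moment bounds.** For unit vectors $\nu\in\mathbb R^{d+2}$ and $\theta,\tilde\theta\in\mathbb R^d$, we claim that
$$\mathbb E\big[\exp(c(\nu^Tz)^2)\,\mathbf 1_{\{\operatorname{sign}x^T\theta\ne\operatorname{sign}x^T\tilde\theta\}}\big]\le C\|\theta-\tilde\theta\|, \tag{8}$$
$$\mathbb E\big[\exp(c(\nu^Tz)^2)\,\mathbf 1_{\{|x^T\theta|\le4r(\nu^Tz)^2\}}\big]\le Cr. \tag{9}$$
Let $x_F$ be the projection of $x$ onto the span of $e,\theta,\tilde\theta$ and the first block of $\nu$. By A2, $y\le K(1+|e^Tx|)$, so $|\nu^Tz|\le C(\|x_F\|+\zeta)$. This upper bound is subgaussian and invariant under rotations of a plane containing $\theta$ and $\tilde\theta$. It is therefore independent of the event in (8), whose probability is at most $\|\theta-\tilde\theta\|$. This proves (8).

For (9), put $g=x^T\theta$ and $Y=1+\|P_\theta x_F\|+|\|P_\theta x\|-\sqrt d|$. Then $Y$ is subgaussian and independent of $g$, and $(\nu^Tz)^2\le C(g^2+Y^2)$. The event in (9) forces $|g|\le CrY^2$ or $|g|\ge c/r$. Integrating first over $g$ bounds each contribution by $Cr$.

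**The first inequality.** Let $Y_i=[(\nu^Tz_i)^2-|x_i^To|/(4r)]_+$. By (9), $\mathbb E\exp(cY_i)\le1+Cr$. Markov's inequality and a union bound give $\sum_iY_i\le Cn(r+\tau)$ for all $\nu$ in a $\frac14$-net, except with probability $\exp(-n\tau)$. On this event, every $T$ satisfies
$$nW(T)\le\frac1{2r}\sum_{i\in T}|x_i^To|+Cn(r+\tau).$$
For $i\in T=S(\theta)\triangle S(o)$ we have $|x_i^To|\le|x_i^T(\theta-o)|$. Cauchy–Schwarz then gives $\sum_T|x_i^To|\le r\,nW(T)$, and this term can be absorbed on the left.

**The second inequality.** Let $r_j=2^{-j}r$, and let $k\ge0$ be minimal with $r_k\le\tau$. Choose $r_j$-nets $\mathcal N_j$ of the cap, with $\mathcal N_0=\{o\}$ and $|\mathcal N_j|\le(3\cdot2^j)^d$. Link each point of $\mathcal N_j$ to a nearest point of $\mathcal N_{j-1}$.

Apply (8), Bernstein's inequality and a union bound over the links and over a net of $\nu$. Except with probability $\exp(-jn\tau)$, the change of $\Delta$ along every link of level $j$ is at most $C(\sqrt{jr_j\tau}+j\tau)$.

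Next apply the first inequality at every point of $\mathcal N_k$, with radius $r_k$ and parameter $C(k+1)\tau$. Except with probability $\exp(-n\tau)$, the matrix $M$ changes by at most $C(k+1)\tau$ between any $\theta$ and its nearest point of $\mathcal N_k$. By (8), $\mathbb EM$ changes by at most $C\tau$. The sum of all these bounds is
$$C\sqrt{r\tau}+C(k+1)^2\tau\le C(\sqrt{r\tau}+\tau).\qquad\square$$

Bernstein's inequality and a net give $\|\Delta(e)\|\le C\sqrt\varepsilon$, except with probability $C\exp(-d)$. By Lemma C.1 with $r=2$ and $\tau=\varepsilon$, the event
$$\mathcal U=\Big\{\sup_\theta\|\Delta(\theta)\|\le C\sqrt\varepsilon\Big\}$$
therefore has probability at least $1-C\exp(-d)$. On $\mathcal U$ we have $I/4\preceq H(\theta)\preceq I$, so we take $\Lambda=1$. Also $L(0)\le\|M(e)\|+\|M(-e)\|\le C$.

### C.2 Polar coordinates

Write $w=\rho\theta$ with $\|\theta\|=1$, and define
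$$a(\theta)=2Q(\theta),\qquad\rho^\circ(\theta)=\frac{h(\theta)}{a(\theta)},\qquad G(\theta)=\min_{\rho\ge0}L(\rho\theta)=L(0)-\frac{h(\theta)^2}{2a(\theta)},$$
$$Z(\theta)=P_\theta H(\theta)\theta,\qquad V(\theta,\rho)=P_\theta q(\theta)-\rho Z(\theta).$$
Thus $V$ is the tangential part of the vector field in (2). A point $\rho\theta\neq0$ is stationary exactly when $\rho=\rho^\circ(\theta)$ and $V(\theta,\rho)=0$.

On $\mathcal U$, the function $\rho^\circ$ is $C$-Lipschitz, and for $0\le\rho\le2\bar\rho$,
$$a=\tfrac12+O(\sqrt\varepsilon),\qquad\rho^\circ=2\bar h+O(\sqrt\varepsilon),\qquad Z=O(\sqrt\varepsilon),\qquad V=v+O(\sqrt\varepsilon). \tag{10}$$
Since $V-v=P_\theta\big(q-\mathbb Eq-\rho(H-I/2)\theta\big)$, we also have
$$V(\theta,\rho)-V(\tilde\theta,\rho)=v(\theta)-v(\tilde\theta)+O\big(\sqrt\varepsilon\|\theta-\tilde\theta\|+\|\Delta(\theta)-\Delta(\tilde\theta)\|\big). \tag{11}$$
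By (5) and (10), every central stationary point $\rho_*\theta_*$ satisfies
$$\|\theta_*-e\|+|\rho_*-\bar\rho|\le C\sqrt\varepsilon,\qquad V(\theta_*,\rho)=(\rho_*-\rho)Z(\theta_*). \tag{12}$$

We need Lemma C.1 at the random center $\theta_*$. A direct union bound would lose a factor $\log(n/d)$. The next proof avoids this loss by using that a fixed center is unlikely to be nearly stationary.

**Lemma C.2.** Let $\eta(r)=\varepsilon^{1/3}(r+\varepsilon)^{2/3}$. With probability at least $1-C\exp(-d)$, the event $\mathcal U$ holds and every central stationary point $\rho_*\theta_*$ has the following property. For all unit $\theta$ and $0\le\rho\le2\bar\rho$, with $r=\|\theta-\theta_*\|$,
$$W(S(\theta)\triangle S(\theta_*))\le C(r+\varepsilon), \tag{13}$$
$$V(\theta,\rho)=-\lambda_0(\theta-\theta_*)+(\rho_*-\rho)Z(\theta_*)+O(r^2+\eta(r)). \tag{14}$$

*Proof.* Split the data into two halves, and let $\tau\ge\varepsilon$. Call a unit vector $o$ *$\tau$-regular for a half* if the conclusions of Lemma C.1 hold for that half with radius $2^k\tau$ and parameter $2^{k/3}\tau$, for all integers $k\ge0$. This fails with probability at most $C\exp(-n\tau)$.

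Call $o$ *$\tau$-regular* if it is so for both halves. In that case, for all unit $\theta$ and $r'=\|\theta-o\|$,
$$W(S(\theta)\triangle S(o))\le C(r'+\tau),\qquad\|\Delta(\theta)-\Delta(o)\|\le C\tau^{1/3}(r'+\tau)^{2/3}. \tag{15}$$

**Step 1: anti-concentration.** Fix $o$. The contribution of one half to $V(o,\bar\rho)$ is
$$V_1=\frac1n\sum_i\beta_iP_ox_i,\qquad\beta_i=\mathbf 1_{\{x_i^To>0\}}(y_i-\bar\rho\,x_i^To).$$
We claim that for every fixed vector $p$ and every $\tau\ge\varepsilon$,
$$\mathbb P(\|V_1-p\|\le\tau)\le(C\tau/\sqrt\varepsilon)^{d-1}. \tag{16}$$

Choose a unit vector $o'\perp o$ with $e\in\operatorname{span}(o,o')$. For a small constant $c'$, consider the event
$$0<x_i^To<c',\qquad c'<x_i^To'<2c',\qquad\varphi(0,\xi_i)\ge2y_0.$$
It has probability at least $c$, and on it $\beta_i\ge y_0$. Hence $\sum_i\beta_i^2\ge cn$ except with probability $\exp(-cn)$.

Since $\beta_i=0$ with probability at least $\frac12$, the variance of $\beta_ix_i^To'$ is at least $c$. By Berry–Esseen,
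$$\mathbb P(|o'^T(V_1-p)|\le\tau)\le C\sqrt n\,\tau=C\sqrt d\,\tau/\sqrt\varepsilon .$$
Now condition on all triples $(x_i^To,x_i^To',\xi_i)$. The other $d-2$ coordinates of $V_1$ in $o^\perp$ are independent Gaussians of variance $\sum_i\beta_i^2/n^2$. When this variance is at least $c/n$, they lie in a given ball of radius $\tau$ with probability at most $(C\tau/\sqrt\varepsilon)^{d-2}$, by the bound on their density. Finally, $\sqrt d\le2^{d-1}$ and $\exp(-cn)=\exp(-c/\varepsilon)^d\le(C\sqrt\varepsilon)^{d-1}$. This proves (16).

**Step 2: a regular center near $\theta_*$.** Let $\mathcal N$ be a fixed $\varepsilon$-net of the cap in (12). The cap is bi-Lipschitz to a ball in $e^\perp$, so we can take $|\mathcal N|\le(C/\sqrt\varepsilon)^{d-1}$.

Let $K_1$ be a large constant. Suppose that $\mathcal U$ holds, that $o\in\mathcal N$ is within $\varepsilon$ of a central stationary direction $\theta_*$, and that $o$ is not $K_1\varepsilon$-regular. Almost surely $o$ is $2^jK_1\varepsilon$-regular for some $j$. Hence there is $\tau=2^jK_1\varepsilon$, with $j\ge0$, such that $o$ is $2\tau$-regular but not $\tau$-regular. By (11), (12) and (15), $\|V(o,\bar\rho)\|\le C\tau$, where $C$ does not depend on $K_1$.

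For fixed $o$ and $\tau$, condition on a half for which $\tau$-regularity fails, and apply (16) to the other half. Summing over the two halves, over $o$ and over $j$, the probability of the supposed event is at most
$$\sum_{j\ge0}C\exp(-2^jK_1d)\,(C2^jK_1)^{d-1}\le C\exp(-d)$$
when $K_1$ is large.

**Step 3: conclusion.** Outside this event, every $\theta_*$ is within $\varepsilon$ of a $K_1\varepsilon$-regular center. Then (15) gives (13) and $\|\Delta(\theta)-\Delta(\theta_*)\|\le C\eta(r)$. Combining this with (6), (11), (12) and $\sqrt\varepsilon\,r\le C\eta(r)$ proves (14). $\square$

**Proof of Proposition 3.2.** Work on the event of Lemma C.2. The loss is coercive, and $G=L(0)-\bar h^2+O(\sqrt\varepsilon)$. By (5), the minimizers of $G$ lie in $\Omega$, which proves the first statement. The second follows from (12).

For the third, apply (14) at one central stationary point, with $(\theta,\rho)$ equal to the other. By (10) and (12), this gives $\lambda_0r\le C\varepsilon+C\eta(r)$, and hence $r\le C\varepsilon$. The two radii differ by $O(\varepsilon)$ because $\rho^\circ$ is Lipschitz. Finally, (13) bounds the size of the symmetric difference by $Cn\varepsilon=Cd$. $\square$

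## D Proof of Proposition 4.3

We work on the events of Lemmas B.1 and C.2.

### D.1 The limit and the vector $u$

In polar coordinates, the flow is $\dot\rho=a(\theta)(\rho^\circ(\theta)-\rho)$ and $\rho\dot\theta=V(\theta,\rho)$. By (10), $c_0\le\rho^\circ\le\bar\rho+C\sqrt\varepsilon$ for a constant $c_0>0$. Hence $\rho$ increases whenever it is below $c_0$, and it never exceeds $\bar\rho+C\sqrt\varepsilon$.

We use the time $s=\int_0^t dt/\rho$, which also ranges over $[0,\infty)$. Primes denote derivatives in $s$. With $\psi=\rho^\circ(\theta)-\rho$, the equations are
$$\theta'=V,\qquad\rho'=\rho a\psi .$$

By (10), $(e^T\theta)'>0$ near the boundary of $\Omega$, so $\theta$ stays in $\Omega$. After its last switch the flow converges to $H_S^{-1}q_S$, where $S$ is the final activated set. By Lemma B.1, this point lies inside the final partition. It is therefore a central strict local minimum $w_\infty=\rho_*\theta_*$, and $V\to0$.

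Let $f=P_ew_0/\|P_ew_0\|$ and $Z_*=Z(\theta_*)$. Given $w_0$ and all $e^Tx_i$, the vector
$$Z(e)=\frac1n\sum_i[e^Tx_i]_+P_ex_i$$
is a centered Gaussian with covariance $a(e)P_e/n$. Except with probability $C\exp(-cd)$, it satisfies $\|Z(e)\|\ge c\sqrt\varepsilon$ and $|f^TZ(e)|\le\|Z(e)\|/10$.

Evaluate (14) at $\theta=e$ for $\rho=0$ and for $\rho=\bar\rho$, and subtract. This gives $Z(e)=Z_*+O(\varepsilon^{2/3})$. Thus $\|Z_*\|\asymp\sqrt\varepsilon$ and $|f^TZ_*|\le\|Z_*\|/5$. Define
$$u=P_{\theta_*}f+Z_*/\|Z_*\| .$$
Then $u\perp\theta_*$ and $\|u\|\le2$. By (12),
$$u^Tf\ge\tfrac34,\qquad u^TZ_*\ge\tfrac45\|Z_*\|,\qquad u^Te=O(\sqrt\varepsilon). \tag{17}$$

### D.2 Proof of the first statement

Write $D=\theta-\theta_*$ and $r=\|D\|$. We will choose a small constant $r_1$ and a large constant $K_2$, and then take $\varepsilon$ small in terms of both.

The population flow $\bar\theta'=v(\bar\theta)$ from $\theta(0)$ has the form $\bar\theta=\cos\beta\,e+\sin\beta\,f$, where $\beta\le2\pi/3$ decreases to zero. Along it, $\sin\beta\ge\|\bar\theta-e\|/2$. It reaches $\|\bar\theta-e\|=r_1$ at a time $s_1$ bounded in terms of $r_1$. By (10) and Grönwall's inequality, $\|\theta-\bar\theta\|\le C_{r_1}\sqrt\varepsilon$ up to that time. With (12) and (17), this gives
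$$u^TD\ge r/3\ \text{ and }\ r\ge r_1/2\ \text{ on }[0,s_1],\qquad r(s_1)\le2r_1. \tag{18}$$

Let $b=[\rho_*-\rho]_+$. Since $\rho\le\rho_*+C\sqrt\varepsilon$, equation (14) becomes
$$D'=-\lambda_0D+bZ_*+E,\qquad\|E\|\le C(r^2+\eta(r)).$$
For $s\ge s_1$, define
$$\Gamma(s)=\exp(-\lambda_0(s-s_1))\,r(s_1),\qquad B(s)=\int_{s_1}^s\exp(-\lambda_0(s-\sigma))\,b(\sigma)\,d\sigma,$$
$$R(s)=\Gamma(s)+B(s)\|Z_*\|+K_2\varepsilon .$$
Since $0\le b\le C$, we have $B\le C$ and
$$R(\sigma)\le\exp(\lambda_0(s-\sigma))R(s)\qquad(s_1\le\sigma\le s). \tag{19}$$

Suppose that $r\le2R$ on $[s_1,s]$. If $K_2^2\varepsilon\le1$, then $\|E\|\le C(\Gamma^2+\varepsilon^{1/3}R^{2/3})$ on this interval. Integrating with the help of (19), we obtain for every $\tilde s\in[s_1,s]$
$$\int_{\tilde s}^s\exp(-\lambda_0(s-\sigma))\|E(\sigma)\|\,d\sigma\le C\Big(\Gamma(\tilde s)+\big(\varepsilon/R(s)\big)^{1/3}\Big)R(s). \tag{20}$$
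This constant $C$ does not depend on $r_1$ or $K_2$. Choose them so that $C(2r_1+K_2^{-1/3})\le\frac1{12}$. Variation of constants then gives
$$\big\|D(s)-\exp(-\lambda_0(s-s_1))D(s_1)-B(s)Z_*\big\|\le R(s)/12 .$$
In particular $r(s)\le\frac{13}{12}R(s)$. By continuity, the supposition $r\le2R$ therefore holds for all $s\ge s_1$. By (17) and (18),
$$u^TD\ge\frac{R-K_2\varepsilon}3-\frac R6=\frac R6-\frac{K_2\varepsilon}3\ge\frac r{12}-\frac{K_2\varepsilon}3 .$$
Together with (18), this proves the first statement. Since $u^TD\le2r$, it also shows that
$$R\asymp r+\varepsilon\qquad\text{on }[s_1,\infty). \tag{21}$$

### D.3 Proof of the second statement

Fix $\delta\in(0,\frac12]$. It suffices to cover $\mathcal T$ by $C\delta^{-21}$ balls of radius $C\delta$. Put
$$s_2=s_1+1+\lambda_0^{-1}\log(1/\delta),\qquad R_0=\varepsilon\delta^{-3},$$
so that $\Gamma(s_2)\asymp\delta$. The derivative of the map $D\mapsto D/(\|D\|+\varepsilon)$ has norm at most $2/(\|D\|+\varepsilon)$. We divide the times into three classes.

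**Early times: $s\le s_2$.** By (18) and (21), $r+\varepsilon\ge c\delta$. Since $\|D'\|\le C$, this part of $\mathcal T$ is a curve of length at most $Cs_2/\delta\le C\delta^{-2}$. It is covered by $C\delta^{-3}$ balls.

**Intermediate times: $s\ge s_2$ and $R(s)\ge R_0$.** By (20) with $\tilde s=s_2$, the vector $D(s)$ is within $C\delta R(s)$ of $\operatorname{span}(D(s_2),Z_*)$. By (21), this part of $\mathcal T$ is within $C\delta$ of a unit disc of dimension at most two. It is covered by $C\delta^{-2}$ balls.

**Late times: $s\in\mathcal L:=\{s\ge s_2:R(s)<R_0\}$.** Assume that $\mathcal L\neq\emptyset$. It suffices to cover $\theta(\mathcal L)$ by $C\delta^{-21}$ balls of radius $C\delta\varepsilon$. Let $J(s)$ be the sum of $y_i^2\|x_i\|^2/n^2$ over all switches up to time $s$.

**Claim 1.** There is $s_3\le\inf\mathcal L$ such that
$$\int_{s_3}^\infty\|V\|^2ds+J(\infty)-J(s_3)\le C\varepsilon^2\delta^{-12},\qquad\sup_{s\ge s_3}\sqrt\varepsilon\,|\psi(s)|\le CR_0 .$$

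*Proof.* Let $c_1$ be a small constant, fixed in the second case.

*Case $R_0\ge c_1\sqrt\varepsilon$.* Take $s_3=0$. The bound on $\psi$ is immediate. Since $\varepsilon^2\delta^{-12}\ge c_1^4$, it remains to bound the integral and $J(\infty)$ by constants. Theorem 4.1 gives $J(\infty)\le2L(w_0)\le C$.

While $\rho<c_0$, the radius increases, and the bounded function $\rho a/2-h(\theta)$ has derivative $-\|V\|^2+\rho'a/2$. The integral of $\|V\|^2$ over this initial interval is therefore at most $C$. Afterwards $\rho\ge c_0$ and $L'=-\rho\|\dot w\|^2\le-c_0\|V\|^2$, which bounds the rest of the integral.

*Case $R_0<c_1\sqrt\varepsilon$.* Let $\bar s=\inf\mathcal L\ge s_1+1$, so that $R(\bar s)\le R_0$. By the definition of $B$ and by $\|Z_*\|\ge c\sqrt\varepsilon$, some $s_3\in[\bar s-1,\bar s]$ satisfies $b(s_3)\le CR_0/\sqrt\varepsilon$. By (19), $r(s_3)\le CR_0$. Hence
$$|\psi(s_3)|\le Cr(s_3)+b(s_3)+C\sqrt\varepsilon\le CR_0/\sqrt\varepsilon .$$
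For small $c_1$ we also have $\rho(s_3)\ge\rho_*/2$, so $\rho\ge c$ on $[s_3,\infty)$.

The spherical gradient of $G$ is $-\rho^\circ V(\theta,\rho^\circ)=-\rho^\circ(V-\psi Z(\theta))$. Also $\psi'=(\rho^\circ)'-\rho a\psi$, where $|(\rho^\circ)'|\le C\|V\|$. Thus, almost everywhere on $[s_3,\infty)$,
$$G'\le-c\|V\|^2+C\varepsilon\psi^2,\qquad(\psi^2)'\le-c\psi^2+C\|V\|^2. \tag{22}$$
For a large constant $K_3$ and small $\varepsilon$, the function $\Psi=G+K_3\varepsilon\psi^2$ satisfies $\Psi'\le-c(\|V\|^2+\varepsilon\psi^2)$. It tends to $G(\theta_*)$. By (3),
$$G(\theta)-G(\theta_*)\le L(\rho_*\theta)-L(\rho_*\theta_*)\le Cr^2.$$
Therefore $\Psi(s_3)-G(\theta_*)\le CR_0^2$, and
$$\int_{s_3}^\infty(\|V\|^2+\varepsilon\psi^2)\,ds\le CR_0^2\le C\varepsilon^2\delta^{-12}. \tag{23}$$
Integrating the second inequality of (22) now gives the bound on $\psi$.

Between switches, $\|V'\|\le C\|V\|+|\rho'|\,\|Z(\theta)\|$, so $(\|V\|^2)'\ge-C(\|V\|^2+\varepsilon\psi^2)$. We have $\|\dot w\|^2=\|V\|^2+\dot\rho^2$, and $\dot\rho$ is continuous. By (7), each jump of $\|V\|^2$ is thus at least the jump of $J$. Since $V\to0$, (23) gives $J(\infty)-J(s_3)\le CR_0^2$. $\square$

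**Claim 2.** Let $s,\tilde s$ be non-switching times at which $r\le3R_0$, and mark values at $\tilde s$ with a tilde. Then
$$\|\theta-\tilde\theta\|\le C\Big(\delta^{-3/2}|J(s)-J(\tilde s)|^{1/2}+\|V\|+\|\tilde V\|+\sqrt\varepsilon\,|\rho-\tilde\rho|\Big).$$

*Proof.* The definition of $V$ gives
$$q(\theta)-\rho\big(H(\theta)-I/2\big)\theta-V=\big(h(\theta)-\rho a(\theta)+\rho/2\big)\theta .$$
The scalar on the right is at least $c$ by (10), so $\theta$ is a Lipschitz function of the left side. The map $w\mapsto(H(w)-I/2)w$ is continuous and piecewise linear, and on $\mathcal U$ it is $C\sqrt\varepsilon$-Lipschitz. Absorbing its contribution, we get
$$\|\theta-\tilde\theta\|\le C\big(\|q(\theta)-q(\tilde\theta)\|+\|V\|+\|\tilde V\|+\sqrt\varepsilon\,|\rho-\tilde\rho|\big).$$

Let $T=S(\theta)\triangle S(\tilde\theta)$ and $j=\sum_Ty_i^2\|x_i\|^2/n^2$. Every index in $T$ switches between the two times, so $j\le|J(s)-J(\tilde s)|$. By (13), $W(T)\le CR_0$.

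The difference $q(\theta)-q(\tilde\theta)$ is a signed sum of the vectors $y_ix_i/n$ over $T$. The terms with $\|x_i\|\ge\sqrt d/2$ satisfy $\sum y_i^2\le4n^2j/d$. By the operator norm bound, they contribute at most $2\sqrt{jW(T)/\varepsilon}$. The other terms have $\zeta_i\ge\sqrt d/2$, so there are at most $4W(T)/\varepsilon$ of them. By Cauchy–Schwarz, they also contribute at most $2\sqrt{jW(T)/\varepsilon}$. The claim follows from $W(T)/\varepsilon\le C\delta^{-3}$. $\square$

We now build the cover. Call a non-switching time *slow* if $\|V\|\le\delta\varepsilon$. Let $\ell(s)$ be the length travelled by $\theta$ during the times in $[s_3,s]$ that are not slow. By Claim 1, $\ell(\infty)\le C\varepsilon\delta^{-13}$.

Cut $[s_3,\infty)$ whenever $J-J(s_3)$ first reaches or passes a multiple of $\delta^5\varepsilon^2$, and whenever $\ell$ first reaches a multiple of $\delta\varepsilon$. By Claim 1 there are at most $C\delta^{-17}$ cuts, and we use one ball for each. On each remaining open interval, $J$ varies by at most $\delta^5\varepsilon^2$ and $\ell$ by at most $\delta\varepsilon$.

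If such an interval has no slow time, one ball covers its image. Otherwise, for each $s\in\mathcal L$ in the interval, move in time towards the nearest slow times. This yields a slow time $\tilde s$ in the same interval with $\|\theta(s)-\theta(\tilde s)\|\le2\delta\varepsilon$, and hence with $r(\tilde s)\le3R_0$.

At such slow times, Claim 1 gives $\sqrt\varepsilon|\rho-\rho_*|\le\sqrt\varepsilon(|\psi|+Cr)\le CR_0$. Divide them into $C\delta^{-4}$ groups, within each of which $\sqrt\varepsilon\rho$ varies by at most $\delta\varepsilon$. By Claim 2, the image of each group has diameter at most $C\delta\varepsilon$. In total we have used $C\delta^{-21}$ balls. $\square$

## E Proofs of the main theorems

**Proof of Theorem 4.4.** We may assume $\kappa\le\min\{1,y_0/K\}$. Let $\mathcal B$ be the set of pairs $(x,y)$ such that
$$x^Tw(t)<0\ \text{ for all }t,\qquad-\kappa\varepsilon\|w_\infty\|\le x^Tw_\infty<0,\qquad y\ge y_0,\qquad\|x\|^2\ge d/2 .$$
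Fix a trajectory that satisfies Proposition 4.3. Write its first statement as $u^TD\ge r/12-K_4\varepsilon$, where $K_4\ge1$ and $r=\|D\|$. Put $\alpha=\kappa/(8K_4)$.

Decompose a fresh input as $x=-\chi\theta_*+g$. Here $\chi\sim N(0,1)$, and $g$ is an independent standard Gaussian vector in $\theta_*^\perp$. Consider three independent events:

1. $\kappa\varepsilon/2\le\chi\le\kappa\varepsilon$;
2. $|(g+\alpha u)^Tp|\le\alpha/24$ for all $p\in\mathcal T\cup\{e\}$, and $\|g\|^2\ge d/2$;
3. $\varphi(0,\xi)\ge2y_0$.

The first has probability at least $c\kappa\varepsilon$, and the third has probability at least $c$. For the second, apply Lemma A.1 to the projection of $\mathcal T\cup\{e\}$ onto $\theta_*^\perp$, and then the shift inequality. Its probability is at least $c_\kappa-C\exp(-cd)\ge c_\kappa/2$ once $d\ge C_\kappa$. For smaller $d$ the theorem is vacuous.

Suppose that all three events hold. At every time,
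$$g^TD\le-\alpha\Big(\frac r{12}-K_4\varepsilon\Big)+\frac\alpha{24}(r+\varepsilon)\le-\frac{\alpha r}{24}+\frac{\kappa\varepsilon}4 .$$
Since $r\le2$, we have $\chi r^2/2\le\kappa\varepsilon r\le\alpha r/24$ whenever $\varepsilon\le1/(192K_4)$. This condition does not involve $\kappa$. Therefore
$$x^T\theta=-\chi+\frac{\chi r^2}2+g^TD\le-\frac{\kappa\varepsilon}4<0 .$$
Also $|e^Tx|\le\kappa\varepsilon+3\alpha\le\kappa\le y_0/K$, so $y\ge y_0$. Hence $(x,y)\in\mathcal B$.

We have shown that $\mu(\mathcal B)\ge\pi_0:=c_\kappa\varepsilon$ on the event of Proposition 4.3. Apply Lemma 4.2 with $k=\lfloor n\pi_0/4\rfloor=\lfloor c_\kappa d/4\rfloor$. More than $k$ data lie in $\mathcal B$, except with probability $2^{-k}+C\exp(-cd)$. $\square$

**Proof of Theorem 4.5.** We work on the events of Lemma C.2, Proposition 4.3 and Theorem 4.4, with $\kappa=y_0/(32\bar\rho)$. Let $\hat\theta=\hat w/\|\hat w\|$.

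*Upper bounds.* Both $w_\infty$ and $\hat w$ are central stationary points. Proposition 3.2 bounds their distance by $C\varepsilon$ and the difference of their support sets by $Cd$. By (3),
$$L(w_\infty)-L(\hat w)\le\tfrac12\|w_\infty-\hat w\|^2\le C\varepsilon^2. \tag{24}$$

*Lower bounds on the loss and the distance.* Let $T_0$ be the set of at least $cd$ indices given by Theorem 4.4. Add each of them to $S(w_\infty)$ independently with probability $\frac12$, and let $p$ be the resulting change of $q$. The second moment of $p$ is at least its total variance, so
$$\mathbb E\|p\|^2\ge\sum_{i\in T_0}\frac{y_i^2\|x_i\|^2}{4n^2}.$$
Average (4) over this choice and use $\|w_\infty\|\le2\bar\rho$:
$$L(w_\infty)-L(\hat w)\ge\sum_{i\in T_0}\Big(\frac{y_i\,x_i^Tw_\infty}{2n}+\frac{y_i^2\|x_i\|^2}{8n^2}\Big)\ge\sum_{i\in T_0}\frac{y_i\varepsilon}n\Big(\frac{y_0}{16}-\kappa\bar\rho\Big)\ge c\varepsilon^2 .$$
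By (24), it follows that $\|w_\infty-\hat w\|\ge c\varepsilon$.

*Lower bound on the support vectors.* Let $T=S(w_\infty)\triangle S(\hat w)$. By (13), $W(T)\le C\varepsilon$. The function $Q$ is $\frac14$-strongly convex, and $\nabla Q=q$ at both points. Hence
$$c\varepsilon\le\|q(w_\infty)-q(\hat w)\|\le\Big(\frac{W(T)}n\sum_{i\in T}y_i^2\Big)^{1/2},$$
so $\sum_Ty_i^2\ge cd$.

For $i\in T$ we have $|\theta_*^Tx_i|\le|(\theta_*-\hat\theta)^Tx_i|$. Therefore
$$\sum_{i\in T}(e^Tx_i)^2\le2\big(\|e-\theta_*\|^2+\|\theta_*-\hat\theta\|^2\big)\,nW(T)\le C\varepsilon d .$$
Since $y_i\le K(1+|e^Tx_i|)$, we obtain $cd\le C|T|+C\varepsilon d$. For small $\varepsilon$, this gives $|T|\ge cd$.

*Test loss.* The gradient $\nabla\bar L(w)=w/2-\mathbb Eq(w)$ is Lipschitz near $\bar w$ and vanishes there. By Proposition 3.2, its norm is $O(\sqrt\varepsilon)$ on the triangle with vertices $\bar w,\hat w,w_\infty$. This gives
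$$\bar L(\hat w)-\bar L(\bar w)\le C\varepsilon,\qquad|\bar L(w_\infty)-\bar L(\hat w)|\le C\varepsilon^{3/2}.$$

For the remaining lower bound, condition on all pairs $(e^Tx_i,\xi_i)$. Then $V(e,\bar\rho)$ is a centered Gaussian with covariance $n^{-2}\sum_i\beta_i^2\,P_e$, where $\beta_i$ is as in the proof of Lemma C.2 with $o=e$. As shown there, $\sum_i\beta_i^2\ge cn$ except with probability $\exp(-cn)$. Thus $\|V(e,\bar\rho)\|\ge c\sqrt\varepsilon$ except with probability $C\exp(-cd)$.

On the other hand, (14) at the stationary point $\hat w$ gives $\|V(e,\bar\rho)\|\le\lambda_0\|e-\hat\theta\|+C\varepsilon^{2/3}$. Hence $\|\hat\theta-e\|\ge c\sqrt\varepsilon$. By (5),
$$\bar L(\hat w)-\bar L(\bar w)\ge\bar h(e)^2-\bar h(\hat\theta)^2\ge c\varepsilon .\qquad\square$$
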